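\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\Pr{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\eps{{\varepsilon}}
\def\ind{{\mathbf 1}}

\newtheorem{lem}{Lemma}
\newtheorem{conj}[lem]{Conjecture}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\title{Fractional isoperimetric problem for the biased cube \\ and other exponential measures on the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We solve the vertex-isoperimetric problem, in the fractional form of Bollob\'as and Leader, for every product measure on the discrete cube and, more generally, for every product of (possibly truncated) geometric distributions with the $\ell_1$-metric. No monotonicity of sets is assumed. The minimum is attained by a fractional half-space with a normal vector in $\{-1,1\}^n$; on the cube this is a fractional Hamming ball. Among ordinary sets such half-spaces are therefore extremal up to one layer, and in general this loss cannot be removed. For the geometric measure on $\Z_+^n$ we deduce that simplices are exactly extremal if $n=2$ and their measure is at least $\frac12$, and in all higher dimensions if they are large enough. We also obtain a sharp inequality for Lipschitz functions of a Poisson process with finite intensity.
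\end{abstract}

\section{Introduction and main result}

Let $(X,d)$ be a metric space with a probability measure $\mu$, and let
\[
A^r:=\{x\in X:\ \exists y\in A\ \ d(x,y)\le r\}.
\]
The isoperimetric problem asks how small $\mu(A^r)$ can be when $\mu(A)$ is given. Sets which attain the minimum are called \emph{extremal}. Estimates of this minimum are the subject of the theory of concentration of measure (see \cite{Led}), but its exact value is rarely known. The classical examples are the sphere, where caps are extremal, and the Gaussian space, where half-spaces are \cite{Bor,ST}.

The basic discrete example is Harper's theorem \cite{Har}, by which Hamming balls are extremal for the uniform measure on $\{0,1\}^n$. Its analogues for the counting measure on lattices and grids are due to Wang and Wang \cite{WW} and to Bollob\'as and Leader \cite{BL1}. In \cite{BL2} Bollob\'as and Leader introduced fractional sets and used them to extend Harper's theorem to the biased measure on the cube, \emph{for monotone sets only}. For arbitrary sets in a product space there are concentration inequalities such as those of Talagrand \cite{Tal}, and for high powers of a fixed finite space Alon, Boppana and Spencer \cite{ABS} found the logarithmic asymptotics of $1-\mu(A^r)$ for extremal sets. Isoperimetric and concentration estimates for Poisson processes can be found in \cite{HP,Rei}.

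The reason for the monotonicity assumption is visible already in dimension one. Compression arguments need a nested family of extremal sets, and a non-symmetric measure need not have one. For the geometric distribution on $\Z_+$, for instance, small extremal sets are tails, while large ones are initial segments. Strzelecka \cite{Str} overcame the same difficulty for the exponential measure on $\R_+^2$ with the $\ell_1$-metric. Using a symmetrisation specific to the plane, she showed that triangles or their complements have the least boundary measure. She also recorded a question of Nayar and Tkocz, who asked for examples of extremal sets for the geometric measure on $\Z_+^2$.

In this note we treat exponential measures on the lattice in all dimensions, without any monotonicity assumption.

\begin{defi}
Let $X=I_1\times\dots\times I_n$, where $I_i\subset\Z$ are finite or infinite intervals with at least two points. We equip $X$ with the $\ell_1$-metric. A probability measure $\mu$ on $X$ is called exponential if $\mu(\{x\})$ is proportional to $\rho_1^{x_1}\cdots\rho_n^{x_n}$ for some $\rho_1,\dots,\rho_n>0$.
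\end{defi}

Every product measure on $\{0,1\}^n$ with full support is exponential. So are the uniform measure on a grid and every product of geometric distributions. The next definition comes from \cite{BL2}.

\begin{defi}
A fractional set is a function $g:X\to[0,1]$. Its measure is $\mu(g):=\int g\,d\mu$ and its neighbourhood is the fractional set
\[
Ng(x):=\begin{cases}1&\text{if } g(x)>0,\\
\max\{g(y):\ y\in X,\ \|x-y\|_1=1\}&\text{if } g(x)=0.\end{cases}
\]
\end{defi}

Clearly $N^r\ind_A=\ind_{A^r}$. For $\eps\in\{-1,1\}^n$ and $c\in\R$ we define the \emph{fractional half-space} $H_{\eps,c}$ and its measure by
\[
H_{\eps,c}(x):=\min\big\{1,(c-\langle\eps,x\rangle)^+\big\},\qquad
F_\eps(c):=\mu(H_{\eps,c})=\Pr(\langle\eps,\xi\rangle+U<c).
\]
Here $\xi$ has law $\mu$, and $U$ always denotes a variable which is uniform on $[0,1)$ and independent of everything else. Thus $H_{\eps,c}$ is an ordinary half-space together with a constant fraction of the next layer, and $N^rH_{\eps,c}\le H_{\eps,c+r}$. The function $F_\eps$ is continuous, linear between consecutive integers, and strictly increasing where $0<F_\eps<1$. Our main result says that fractional half-spaces are extremal.

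\begin{thm}\label{main}
Let $\mu$ be an exponential measure on $X$, let $a\in(0,1)$ and let $r\ge1$ be an integer. Then
\begin{equation}\label{isoper}
\min\big\{\mu(N^rg):\ g:X\to[0,1],\ \mu(g)=a\big\}=\min_{\eps\in\{-1,1\}^n}F_\eps\big(F_\eps^{-1}(a)+r\big),
\end{equation}
and the minimum is attained by a fractional half-space.
\end{thm}

The theorem can also be stated without fractional sets. If $E\subset X\times[0,1)$ is a Borel set and $g(x)$ is the length of its section over $x$, then the section of the $\ell_1$-neighbourhood $E^r$ over $x$ has length at least $N^rg(x)$. Hence, for the law of $(\xi,U)$ and any integer radius, one of the half-spaces $\{\langle\eps,x\rangle+u<c\}$ is extremal among all Borel sets of a given measure.

For subsets of $X$ we obtain the following extension of Harper's inequality.

\begin{cor}\label{cor_sets}
Let $\mu$ be an exponential measure on $X$, let $A\subset X$ satisfy $0<\mu(A)<1$, and let $r\ge1$ be an integer. Then there exist $\eps\in\{-1,1\}^n$, $k\in\Z$ and $\theta\in[0,1)$ such that the sets $B_j:=\{x\in X:\langle\eps,x\rangle\le j\}$ satisfy
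\begin{align*}
\mu(A)&=(1-\theta)\mu(B_{k-1})+\theta\mu(B_k),\\
\mu(A^r)&\ge(1-\theta)\mu(B_{k+r-1})+\theta\mu(B_{k+r}).
\end{align*}
In particular, $\mu(B_k)\ge\mu(A)$ and $\mu(B_k^{r-1})\le\mu(A^r)$. If $X=\{0,1\}^n$, then the non-empty sets $B_j$ are concentric Hamming balls.
\end{cor}

One cannot replace $B_k^{r-1}$ by $B_k^r$. Indeed, for the uniform measure on $\{0,1\}^3$ and $A=\{x_1=x_2=0\}$ we have $\mu(A)=\frac14$ and $\mu(A^1)=\frac34$, whereas $\mu(B^1)\ge\frac78$ for every ball $B$ of measure at least $\frac14$.

When the minimum in \eqref{isoper} is attained by an ordinary set, nothing is lost. This happens in the next corollary, whose case (i) answers the question of Nayar and Tkocz.

\begin{cor}\label{cor_geom}
Let $0<\rho<1$ and $\mu(\{x\})=(1-\rho)^n\rho^{\|x\|_1}$ for $x\in\Z_+^n$. For an integer $k\ge1$ let $\Delta_k:=\{x\in\Z_+^n:\|x\|_1<k\}$. Assume that
\[
\text{(i)}\ \ n=2\ \text{ and }\ \mu(\Delta_k)\ge\tfrac12,\qquad\text{or}\qquad
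\text{(ii)}\ \ n\ge2\ \text{ and }\ k\ge\frac{50n}{1-\rho}.
\]
Then for every $A\subset\Z_+^n$ and every integer $r\ge1$,
\begin{align*}
\mu(A)\ge\mu(\Delta_k)\ &\Longrightarrow\ \mu(A^r)\ge\mu(\Delta_{k+r}),\\
\mu(A)\ge\mu(\Delta_{k+r}^c)\ &\Longrightarrow\ \mu(A^r)\ge\mu(\Delta_k^c).
\end{align*}
Thus the simplex $\Delta_k$ and the complement of $\Delta_{k+r}$ are extremal for the radius $r$.
\end{cor}

Since the bias on the cube is arbitrary, we may also pass to the Poisson limit. We call a measurable real function $f$ of a finite point configuration \emph{$1$-Lipschitz} if adding one point changes its value by at most $1$.

\begin{cor}\label{cor_poiss}
Let $\Pi$ be a Poisson process on a Polish space, with a finite, non-zero and non-atomic intensity measure. Let $f$ be $1$-Lipschitz, let $r\ge1$ be an integer, and assume that $0<\Pr(f(\Pi)+U<s)<1$. Then there exist a Borel set $D$ and $c\in\R$ such that the $1$-Lipschitz function $\ell(\Pi):=\Pi(D)-\Pi(D^c)$ satisfies
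\begin{align*}
\Pr(f(\Pi)+U<s)&=\Pr(\ell(\Pi)+U<c),\\
\Pr(f(\Pi)+U<s+r)&\ge\Pr(\ell(\Pi)+U<c+r).
\end{align*}
\end{cor}

We do not determine the extremal ordinary sets of every given measure. In particular, we do not decide which Hamming balls in the biased cube are exactly extremal. Our proof also uses the fact that the ratio of consecutive weights in each coordinate is constant, although we expect this to be unnecessary.

\begin{conj}
Theorem \ref{main} holds for every product of log-concave probability measures on $\Z$.
\end{conj}

In Section 2 we first settle the case of monotone fractional sets (Lemma \ref{lem_mono}). The main step is to show that some minimiser is monotone in every coordinate, in directions which are not known in advance (Lemma \ref{lem_key}). To this end we split a minimiser into two competitors, which on average have the same measure and the same bound on the measure of the neighbourhood (Lemma \ref{lem_split}). There is a continuous family of such splittings (Lemma \ref{lem_path}), and for one of them both competitors have exactly the right measure. The corollaries are proved in Section 3.

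Moving two parts of a boundary against each other is a classical device in the continuous theory (see e.g.\ \cite{SZ}). Arguments with extreme points under a linear constraint are familiar from localisation \cite{FG} and from pipage rounding \cite{AS}. The splitting itself appears to be new.

\section{Proof of Theorem \ref{main}}

Until the last step of the proof we assume that $X$ is finite. We write $g\to h$ if $Ng\le h$, that is, if
\[
g(1-h)\equiv0\qquad\text{and}\qquad g(y)\le h(x)\ \text{ whenever }\ \|x-y\|_1=1.
\]
This is a closed condition, and it is equivalent to $1-h\to1-g$. A \emph{chain} is a sequence of fractional sets $g_0\to g_1\to\dots\to g_r$.

We begin with monotone sets. For the biased cube the following lemma goes back to Bollob\'as and Leader \cite{BL2}.

\begin{lem}\label{lem_mono}
Let $\eps\in\{-1,1\}^n$ and let $g\not\equiv0$ be a fractional set which is non-increasing in each of the variables $\eps_ix_i$. If $g\to h$ and $\mu(g)\ge F_\eps(c)$, then $\mu(h)\ge F_\eps(c+1)$.
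\end{lem}

\begin{proof}
After reflections and a translation we may assume that $\eps=(1,\dots,1)$ and $I_i=\{0,\dots,m_i\}$. Put $F=F_\eps$, $S=\xi_1+\dots+\xi_n$, and define $\Phi:[0,1]\to[0,1]$ by
\[
\Phi(F(c))=F(c+1),\qquad 0\le c\le m_1+\dots+m_n+1.
\]
Then $\Phi(F(c))\ge F(c+1)$ for all $c\in\R$. On $[F(k),F(k+1)]$ the function $\Phi$ is linear with slope $\Pr(S=k+1)/\Pr(S=k)$. A convolution of finite positive log-concave sequences is log-concave \cite{Hog}, so $\Phi$ is concave and non-decreasing. It suffices to prove that $\mu(h)\ge\Phi(\mu(g))$.

We use induction on $n$. For $n=0$ the space is a single point and $h=1$. For $n\ge1$ let $\tilde\mu,\tilde F,\tilde\Phi$ correspond to the first $n-1$ coordinates, and let $\nu_k=\nu_0\rho^k$, $0\le k\le m$, be the weights of the last one. Take $c$ with $F(c)=\mu(g)$ and put
\begin{gather*}
a_k:=\tilde\mu(g(\cdot,k)),\qquad a_k^*:=\tilde F(c-k),\qquad d_k:=a_k-a_k^*,\\
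e_k:=\tilde\mu(h(\cdot,k))-\tilde F(c+1-k).
\end{gather*}
We know that $\sum_k\nu_kd_k=0$ and we have to show that $\sum_k\nu_ke_k\ge0$.

Both $(a_k)$ and $(a_k^*)$ are non-increasing. Hence, by concavity, there are numbers $0\le\sigma_0\le\dots\le\sigma_m$ with $\tilde\Phi(a_k)-\tilde\Phi(a_k^*)=\sigma_kd_k$. (If $d_k\ne0$, then $\sigma_k$ is the slope of a chord. The other terms are chosen so as to keep the sequence monotone.) The inequality $h(\cdot,k)\ge g(\cdot,k-1)$ and the induction hypothesis give, respectively,
\begin{equation}\label{two_bounds}
e_k\ge d_{k-1}\ \text{ if }k\ge1,\qquad\qquad e_k\ge\sigma_kd_k\ \text{ if }a_k>0.
\end{equation}
Let $D_k:=\sum_{j\le k}\nu_jd_j$, so that $D_{-2}=D_{-1}=D_m=0$, and let $D_k^\pm:=\max\{\pm D_k,0\}$. We claim that
\begin{equation}\label{telescope}
\nu_ke_k\ge\sigma_k(D_{k-1}^--D_k^-)+\rho(D_{k-1}^+-D_{k-2}^+),\qquad 0\le k\le m.
\end{equation}

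{\bf Case 1.} Assume $k=0$ or $D_{k-1}<0$. Then $a_k>0$. This is clear for $k=0$, and if $D_{k-1}<0$, then $a_j\ge d_j>0$ for some $j\ge k$. By \eqref{two_bounds},
\[
\nu_ke_k\ge\sigma_k(D_k-D_{k-1})\ge\sigma_k(D_{k-1}^--D_k^-),
\]
while the second summand in \eqref{telescope} is non-positive.

{\bf Case 2.} Assume $k\ge1$ and $D_{k-1}\ge0$. Then
\[
\nu_ke_k\ge\rho\nu_{k-1}d_{k-1}=\rho(D_{k-1}-D_{k-2})\ge\rho(D_{k-1}^+-D_{k-2}^+),
\]
while the first summand in \eqref{telescope} is non-positive.

Summing \eqref{telescope} over $k$ we get
\[
\sum_{k=0}^m\nu_ke_k\ge\sum_{k=0}^{m-1}(\sigma_{k+1}-\sigma_k)D_k^-+\rho D_{m-1}^+\ge0.\qedhere
\]
\end{proof}

The next three lemmas concern a single coordinate. Let $I=\{0,\dots,m\}$, $m\ge1$, and let $\nu$ be the probability measure on $I$ with weights $\nu_k=\nu_0\rho^k$, where now $0<\rho<1$. We write fractional subsets of $I$ as sequences $\varphi=(\varphi_0,\dots,\varphi_m)$. Let $\varphi^\downarrow$ and $\varphi^\uparrow$ be the fractional sets of measure $\nu(\varphi)$ which have the form
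\[
(1,\dots,1,\theta,0,\dots,0)\qquad\text{and}\qquad(0,\dots,0,\theta,1,\dots,1),
\]
respectively. Each of them increases pointwise with $\nu(\varphi)$. In general these compressions do not preserve the relation $\to$, but the behaviour at the point $0$ tells us which one does.

\begin{lem}\label{lem_compr}
Let $\varphi\to\psi$. If $\psi_0=1$ or $\varphi\equiv0$, then $\varphi^\downarrow\to\psi^\downarrow$. If $\varphi_0=0$ or $\psi\equiv1$, then $\varphi^\uparrow\to\psi^\uparrow$.
\end{lem}

\begin{proof}
The first claim is trivial if $\varphi\equiv0$ or $\psi\equiv1$. Otherwise $\psi_0=1$ and $\psi_j<1$ for some $j\ge1$. Then $\varphi_j=0$, so
\[
\nu(\psi)\ge\nu_0+\sum_{k<j}\nu_{k+1}\varphi_k+\sum_{k>j}\nu_k\varphi_k\ge\nu_0+\rho\nu(\varphi).
\]
The fractional set $\chi:=(1,\varphi_0^\downarrow,\dots,\varphi_{m-1}^\downarrow)$ satisfies $\varphi^\downarrow\to\chi$, $\chi=\chi^\downarrow$ and $\nu(\chi)\le\nu_0+\rho\nu(\varphi)$. Hence $\chi\le\psi^\downarrow$, which proves the first claim. The second one is the first one applied to $1-\psi\to1-\varphi$, since $(1-\varphi)^\downarrow=1-\varphi^\uparrow$.
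\end{proof}

The difficulty is that different sections of a subset of $X$ may call for different compressions. The following splitting will show that this does not happen for a suitably chosen minimiser. Fix $t\in(0,1)$ and let $V:=\{0,t,1\}$. For $\alpha\in[0,1]$ we put
\[
[0]_\alpha:=0,\qquad[t]_\alpha:=\alpha,\qquad[1]_\alpha:=1.
\]

\begin{defi}\label{def_rule}
A rule consists of numbers $\alpha,\beta\in[0,1]$ and functions $P,Q:V^2\to[0,1]$, non-decreasing in both variables, such that
\begin{enumerate}
\item[(a)] $\rho\alpha+\beta=(1+\rho)t$ and $P(u,w)+Q(u,w)=[u]_\alpha+[w]_\beta$ for all $u,w\in V$;
\item[(b)] if $W\in\{P,Q\}$ and $W(t,0)>0$, then $W(1,t)=1$;
\item[(c)] if $W\in\{P,Q\}$ and $W(0,t)>0$, then $W(t,1)=1$.
\end{enumerate}
Given a rule and $\varphi:I\to V$, we define two fractional subsets of $I$:
\begin{align*}
R\varphi&:=\big([\varphi_0]_\beta,\ P(\varphi_0,\varphi_1),\ \dots,\ P(\varphi_{m-1},\varphi_m)\big),\\
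L\varphi&:=\big(Q(\varphi_0,\varphi_1),\ \dots,\ Q(\varphi_{m-1},\varphi_m),\ [\varphi_m]_\alpha\big).
\end{align*}
\end{defi}

For example, if $\alpha=\beta=t$, $P(u,w)=u$ and $Q(u,w)=w$, then $R$ and $L$ are the shifts to the right and to the left, with the end value repeated.

\begin{lem}\label{lem_split}
For every rule and all $\varphi,\psi:I\to V$ the following hold.
\begin{enumerate}
\item[(i)] $\nu(R\varphi)+\rho\,\nu(L\varphi)=(1+\rho)\nu(\varphi)$.
\item[(ii)] If $\varphi\le\psi$, then $R\varphi\le R\psi$ and $L\varphi\le L\psi$.
\item[(iii)] If $\varphi\to\psi$, then $R\varphi\to R\psi$ and $L\varphi\to L\psi$.
\end{enumerate}
\end{lem}

\begin{proof}
By (a) we have $\rho[u]_\alpha+[u]_\beta=(1+\rho)u$ for $u\in V$. Since $\rho\nu_{k-1}=\nu_k$,
\begin{align*}
\nu(R\varphi)+\rho\,\nu(L\varphi)
&=\nu_0[\varphi_0]_\beta+\sum_{k=1}^m\nu_k\big([\varphi_{k-1}]_\alpha+[\varphi_k]_\beta\big)+\rho\nu_m[\varphi_m]_\alpha\\
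&=\sum_{k=0}^m\nu_k\big(\rho[\varphi_k]_\alpha+[\varphi_k]_\beta\big)=(1+\rho)\nu(\varphi).
\end{align*}
This proves (i). Part (ii) follows from the monotonicity of $P$, $Q$, $[\cdot]_\alpha$ and $[\cdot]_\beta$.

We prove (iii) for $R$. The proof for $L$ is the same, with the order of $I$ reversed. Since $P$ and $Q$ take values in $[0,1]$, (a) gives
\begin{equation}\label{P_bounds}
P(0,w)\le[w]_\beta\le P(1,w),\qquad w\in V.
\end{equation}
In particular $P(0,0)=0$ and $P(1,1)=1$.

Let us check that $(R\varphi)_k>0$ implies $(R\psi)_k=1$. For $k=0$ we get $\varphi_0>0$, so $\psi_0=1$. For $k\ge1$ the pair $(\varphi_{k-1},\varphi_k)$ is not $(0,0)$. If it is $(t,0)$, then $\psi_{k-1}=1$ and $\psi_k\ge t$, and we apply (b). If it is $(0,t)$, we apply (c) in the same way. In all other cases both its entries are positive or one of them equals $1$, so $\psi_{k-1}=\psi_k=1$.

It remains to show that $(R\varphi)_k\le(R\psi)_l$ if $|k-l|=1$. For $k,l\ge1$ this holds because $\varphi_{k-1}\le\psi_{l-1}$ and $\varphi_k\le\psi_l$. The two remaining inequalities are
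\[
P(\varphi_0,\varphi_1)\le[\psi_0]_\beta\qquad\text{and}\qquad[\varphi_0]_\beta\le P(\psi_0,\psi_1).
\]
If $\varphi_0=0$, then the second one is trivial, and the first one follows from \eqref{P_bounds} and $\varphi_1\le\psi_0$. If $\varphi_0>0$, then $\psi_0=1$. Now the first one is trivial, and the second one follows from \eqref{P_bounds} and $\varphi_0\le\psi_1$.
\end{proof}

Conditions (b) and (c) are not convex. Nevertheless, we can pass continuously from a rule for which $R$ shrinks all sets to a rule for which it enlarges them, by way of the shift.

\begin{lem}\label{lem_path}
There is a continuous family of rules, indexed by $s\in[-1,1]$, such that
\begin{enumerate}
\item[(i)] $R\varphi\ge\varphi$ for all $\varphi$ if $s=1$, and $R\varphi\le\varphi$ for all $\varphi$ if $s=-1$;
\item[(ii)] if $s\ge0$, $\varphi_0=1$ and $\varphi\not\equiv1$, then $\nu(R\varphi)>\nu(\varphi)$;
\item[(iii)] if $s\le0$, $\varphi_0=0$ and $\varphi\not\equiv0$, then $\nu(R\varphi)<\nu(\varphi)$.
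\end{enumerate}
\end{lem}

\begin{proof}
The pairs $(\alpha,\beta)\in[0,1]^2$ allowed by (a) form a segment through $(t,t)$. At one of its ends, $z_+$, we have $\alpha=1$ or $\beta=0$. At the other one, $z_-$, we have $\alpha=0$ or $\beta=1$. Write $\bar u=[u]_\alpha$ and $\bar w=[w]_\beta$. For every point of this segment each of the choices
\[
(P,Q)=(\bar u,\bar w),\qquad(P,Q)=(\bar u\vee\bar w,\bar u\wedge\bar w),\qquad(P,Q)=(\bar u\wedge\bar w,\bar u\vee\bar w)
\]
gives a rule, because each of the functions $\bar u$, $\bar w$, $\bar u\vee\bar w$, $\bar u\wedge\bar w$ satisfies the implications in (b) and (c).

For $s=0$ we take $\alpha=\beta=t$ and $(P,Q)=(\bar u,\bar w)$. As $s$ increases to $1$, we make three moves.
\begin{enumerate}
\item We move $(\alpha,\beta)$ to $z_+$, keeping $(P,Q)=(\bar u,\bar w)$.
\item Staying at $z_+$, we move $(P,Q)$ linearly to $(\bar u\vee\bar w,\bar u\wedge\bar w)$.
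\item We move $(\alpha,\beta)$ back to $(t,t)$, keeping $(P,Q)=(\bar u\vee\bar w,\bar u\wedge\bar w)$.
\end{enumerate}
Only (b) and (c) during the second move need checking. There $P(1,t)=1$ and $Q(t,0)=0$, which gives (b). If $\beta=0$, then (a) forces $P(0,t)=Q(0,t)=0$, and if $\alpha=1$, then it forces $P(t,1)=Q(t,1)=1$. This gives (c).

As $s$ decreases from $0$ to $-1$, we make the same moves with $z_-$ and $(\bar u\wedge\bar w,\bar u\vee\bar w)$. Now during the second move $P(0,t)=0$ and $Q(t,1)=1$, which gives (c). If $\alpha=0$, then $P(t,0)=Q(t,0)=0$, and if $\beta=1$, then $P(1,t)=Q(1,t)=1$. This gives (b).

For $s=\pm1$ we have $\beta=t$, and $P(u,w)$ equals $u\vee w$ for $s=1$ and $u\wedge w$ for $s=-1$. This yields (i). For $s\ge0$ we have $\alpha\ge t$, so $P(u,w)\ge\bar u\ge u$. If moreover $\varphi_0=1$, then
\[
1-\nu(R\varphi)\le\sum_{k=1}^m\nu_k(1-\varphi_{k-1})\le\rho\big(1-\nu(\varphi)\big).
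\]
Since $\rho<1$, we get (ii). Similarly, for $s\le0$ we have $P(u,w)\le\bar u\le u$. So $\varphi_0=0$ implies $\nu(R\varphi)\le\rho\nu(\varphi)$, and we get (iii).
\end{proof}

Now we return to $X$. Fix $a\in(0,1)$ and $r\ge1$. We call a chain \emph{optimal} if it minimises $\mu(g_r)$ among all chains with $\mu(g_0)=a$. Optimal chains form a non-empty compact set.

\begin{lem}\label{lem_key}
If $X$ is finite and $\rho_i\ne1$ for all $i$, then there exist $\eps\in\{-1,1\}^n$ and an optimal chain whose members are all non-increasing in each of the variables $\eps_ix_i$.
\end{lem}

\begin{proof}
We choose the signs one by one. Assume that $\eps_1,\dots,\eps_{i-1}$ have been chosen so that the compact set $\mathcal K$ of optimal chains which are non-increasing in $\eps_1x_1,\dots,\eps_{i-1}x_{i-1}$ is non-empty. After a reflection and a translation, the $i$-th factor of $(X,\mu)$ becomes $(I,\nu)$ as above. Write $X=Y\times I$. The functions $g_j(y,\cdot)$, where $0\le j\le r$ and $y\in Y$, will be called the \emph{sections} of a chain $\mathbf g=(g_0,\dots,g_r)$.

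Consider the chains in $\mathcal K$ which maximise the convex function
\[
\Psi(\mathbf g):=\sum_{j=0}^r\sum_{y\in Y}\big(\nu(g_j(y,\cdot))\big)^2,
\]
and among them pick a chain $\mathbf g$ with the largest value of $\sum_{j,x}g_j(x)^2$.

{\bf Step 1.} We show that all $g_j$ take values in $V=\{0,t,1\}$ for a single $t\in(0,1)$. Suppose that two distinct values $t_1,t_2\in(0,1)$ occur in the chain. Take a small vector $(\delta_1,\delta_2)\ne0$ with
\[
\delta_1\mu(\{g_0=t_1\})+\delta_2\mu(\{g_0=t_2\})=0,
\]
and let $\mathbf g^\pm$ be obtained from $\mathbf g$ by replacing $t_1,t_2$ everywhere by $t_1\pm\delta_1,t_2\pm\delta_2$. This change keeps the order of the values and fixes $0$ and $1$. So $\mathbf g^\pm$ are chains with the required monotonicity, and their first members have measure $a$. Their average is $\mathbf g$, hence both are optimal and both maximise $\Psi$ on $\mathcal K$. But one of them has a larger sum of squares than $\mathbf g$, a contradiction.

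{\bf Step 2.} Given a rule, let $R\mathbf g$ and $L\mathbf g$ be obtained by applying $R$ and $L$ to all sections. These are chains. Indeed, the conditions within each line $\{y\}\times I$ follow from Lemma \ref{lem_split}(iii). The other conditions say that $g_j(y',\cdot)\le g_{j+1}(y,\cdot)$ for neighbours $y,y'\in Y$, and they are preserved by Lemma \ref{lem_split}(ii). For the same reason the monotonicity in the first $i-1$ variables is preserved.

By Lemma \ref{lem_path}(i) and the intermediate value theorem there is $s\in[-1,1]$ for which $\mu(Rg_0)=a$. We fix this $s$. Lemma \ref{lem_split}(i) gives
\[
\mu(Rg_j)+\rho\,\mu(Lg_j)=(1+\rho)\mu(g_j),\qquad 0\le j\le r.
\]
Taking $j=0$ we see that $\mu(Lg_0)=a$. Taking $j=r$ we then see that both $R\mathbf g$ and $L\mathbf g$ are optimal, so they belong to $\mathcal K$. Moreover, by Lemma \ref{lem_split}(i) and the strict convexity of the square,
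\[
\Psi(R\mathbf g)+\rho\,\Psi(L\mathbf g)\ge(1+\rho)\Psi(\mathbf g),
\]
with equality only if
\begin{equation}\label{rigid}
\nu(R\varphi)=\nu(\varphi)\qquad\text{for every section }\varphi\text{ of }\mathbf g.
\end{equation}
Since $\mathbf g$ maximises $\Psi$ on $\mathcal K$, \eqref{rigid} holds.

{\bf Step 3.} Consider two consecutive sections $\varphi=g_j(y,\cdot)$ and $\psi=g_{j+1}(y,\cdot)$, so that $\varphi\to\psi$. If $s\le0$, then \eqref{rigid} and Lemma \ref{lem_path}(iii) show that $\varphi\equiv0$ or $\varphi_0>0$, and in the latter case $\psi_0=1$. Thus $\varphi^\downarrow\to\psi^\downarrow$ by Lemma \ref{lem_compr}. If $s>0$, then \eqref{rigid} and Lemma \ref{lem_path}(ii) show that $\psi\equiv1$ or $\psi_0<1$, and in the latter case $\varphi_0=0$. Thus $\varphi^\uparrow\to\psi^\uparrow$.

The number $s$ does not depend on $j$ or $y$, so we may apply the same compression to all sections. It preserves their measures and the inequalities between them. We obtain a chain in $\mathcal K$ whose members are also monotone in $x_i$, all in the same direction. This direction defines $\eps_i$.
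\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $N^rH_{\eps,c}\le H_{\eps,c+r}$, it suffices to show that for every chain with $0<\mu(g_0)<1$ there exist $\eps$ and $c$ such that
\begin{equation}\label{aim}
\mu(g_0)=F_\eps(c)\qquad\text{and}\qquad\mu(g_r)\ge F_\eps(c+r).
\end{equation}
Assume first that $X$ is finite and $\rho_i\ne1$ for all $i$. We may replace the given chain by the optimal chain from Lemma \ref{lem_key} with $a=\mu(g_0)$. Then \eqref{aim} follows by applying Lemma \ref{lem_mono} $r$ times.

In general, $\mu$ is a limit in total variation of exponential measures $\mu^{(l)}$ on finite boxes $X^{(l)}\subset X$, with all ratios different from $1$. The restriction of a chain to $X^{(l)}$ is a chain. So for large $l$ we have \eqref{aim} for $\mu^{(l)}$, with some $\eps^{(l)}$ and $c^{(l)}$. Passing to a subsequence we may assume that $\eps^{(l)}=\eps$ does not depend on $l$. The corresponding functions $F_\eps^{(l)}$ converge uniformly to $F_\eps$. Hence $c^{(l)}$ tends to $F_\eps^{-1}(\mu(g_0))$, and in the limit we get \eqref{aim} for $\mu$.
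\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor_sets}]
We apply \eqref{aim} to $g_j=\ind_{A^j}$ and write $c=k+\theta$ with $k\in\Z$ and $\theta\in[0,1)$. It remains to note that $F_\eps(j+\theta)=(1-\theta)\mu(B_{j-1})+\theta\mu(B_j)$ for $j\in\Z$, and that $B_k^{r-1}\subset B_{k+r-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_geom}]
Let $\eta:=1-\rho$, $T_j:=\xi_1+\dots+\xi_j$ and $\tau_k:=\Pr(T_n\ge k)=\mu(\Delta_k^c)$. For $j\ge1$ and $m\ge0$ we have
\begin{equation}\label{ratio}
p_j(m):=\Pr(T_j=m)=\binom{m+j-1}{j-1}\eta^j\rho^m,\qquad
\frac{p_j(m+1)}{p_j(m)}=\rho\Big(1+\frac{j-1}{m+1}\Big).
\end{equation}
In particular $\tau_{k+1}\ge\rho\tau_k$. We will prove that under (i) or (ii), for every $\eps$,
\begin{equation}\label{signs}
1-F_\eps(c)=\tau_k\quad\Longrightarrow\quad1-F_\eps(c+1)\le\tau_{k+1}.
\end{equation}

Let us first see that this is enough. Our assumptions remain true when $k$ increases, so we may iterate \eqref{signs}. Together with Theorem \ref{main} this gives the first implication of the corollary. Since $F_\eps$ is strictly increasing where $0<F_\eps<1$, it also shows that $\mu(B)>\mu(\Delta_k)$ implies $\mu(B^r)>\mu(\Delta_{k+r})$. We apply this to $B=(A^r)^c$, for which $B^r\subset A^c$, and get the contrapositive of the second implication.

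Let $j$ be the number of positive signs in $\eps$. Then $\langle\eps,\xi\rangle$ has the law of $S:=T_j-(T_n-T_j)$. For $j=n$ there is equality in \eqref{signs}. For $j=0$ let $F$ be the distribution function of $T_n+U$, whose density at $z\ge0$ is $p_n(\lfloor z\rfloor)$. With $x=1-c$, \eqref{signs} then reads
\begin{equation}\label{signs0}
F(x)=\tau_k\quad\Longrightarrow\quad F(x-1)\le\tau_{k+1}.
\end{equation}
Note that for this it suffices to have $F(x-1)\le\rho F(x)$.

{\bf Case 1.} Assume (i). If $j=1$, then $S$ is symmetric, so $\tau_k\le\frac12$ implies $c\ge0$. Since $\Pr(S=m+1)=\rho\Pr(S=m)$ for $m\ge0$, we get $1-F_\eps(c+1)=\rho\tau_k\le\tau_{k+1}$.

Let $j=0$ and $M:=\lfloor1/\eta\rfloor$. By \eqref{ratio} the density of $T_2+U$ is non-decreasing on $[0,M)$ and non-increasing on $[M-1,\infty)$. If $x\le M$, then by convexity
\[
F(x-1)\le(1-1/x)^+F(x)\le\rho F(x).
\]
If $x>M$, we note that $x\le k$, because $F(x)\le\frac12\le F(k)$. Hence $F(x)-F(x-1)\ge p_2(k)=\tau_k-\tau_{k+1}$. In both cases \eqref{signs0} follows.

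{\bf Case 2.} Assume (ii) and $j=0$. Put $b:=\big\lfloor\frac{\rho^2}{2(1-\rho^2)}\big\rfloor$. Then $3(b+1)\ge\frac1{1-\rho^2}\ge\frac1{2\eta}$, so
\[
F(nb+1)\ge\Pr(\xi_1\le b)^n=(1-\rho^{b+1})^n\ge(1-e^{-1/6})^n\ge7^{-n}.
\]
On the other hand, $\E(1-\eta/2)^{-\xi_1}=1+\rho$, so Markov's inequality gives $\tau_k\le2^ne^{-\eta k/2}<7^{-n}$. Therefore $x<nb+1$. For $1\le m\le nb$ we have $m(1-\rho^2)\le\rho^2(n-1)$, which by \eqref{ratio} means that $p_n(m-1)\le\rho\,p_n(m)$. Integrating the density we get $F(x-1)\le\rho F(x)$.

{\bf Case 3.} Assume (ii) and $1\le j<n$. Put
\[
l:=n-j,\qquad K:=\frac{\eta k}{n}\ge50,\qquad b:=\Big\lfloor\frac{lk}{2n}\Big\rfloor,
\]
so that $\frac{lK}{3\eta}\le b\le\frac k2$. We first show that $c\ge k-2b$. For $m\ge k/2$ the ratios in \eqref{ratio}, both for $p_j$ and for $p_n$, lie between $\rho$ and $1-\eta/2$. Consequently
\[
\tau_k\le\frac2\eta\,p_n(k),\qquad
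\Pr(T_j\ge k-b)\ge\frac1\eta\,p_j(k-b)\ge\frac1\eta\,e^{lK/6}p_j(k).
\]
Since $\prod_{i=j}^{n-1}i\ge((n-1)!)^{l/(n-1)}\ge(n/e)^l$, we also have
\[
\frac{p_n(k)}{p_j(k)}=\eta^l\prod_{i=j}^{n-1}\frac{k+i}{i}\le(2eK)^l.
\]
Finally, $T_n-T_j$ is independent of $T_j$ and its mean is at most $l/\eta\le b/2$. So $\Pr(T_n-T_j\le b)\ge\frac12$ and
\[
\Pr(S\ge k-2b)\ge\frac12\Pr(T_j\ge k-b)\ge\frac14\Big(\frac{e^{K/6}}{2eK}\Big)^l\tau_k\ge\tau_k.
\]
This shows that $c\ge k-2b$.

Let $q(m):=\Pr(S=m)$. Conditioning on $T_n-T_j$ and using \eqref{ratio}, we get $q(m+1)/q(m)\le\rho\big(1+\frac{j-1}{m+1}\big)$ for $m\ge0$. If $m\ge k-2b$ and $i\ge0$, then $m+i+1\ge\frac jn(k+i+1)$, and thus
\[
\frac{q(m+i+1)}{q(m+i)}\le\rho\Big(1+\frac{n-1}{k+i+1}\Big)=\frac{p_n(k+i+1)}{p_n(k+i)}.
\]
Multiplying these inequalities and summing, we obtain $\Pr(S\ge m)/q(m)\le\tau_k/p_n(k)$, or equivalently
\[
\Pr(S\ge m+1)\le\frac{\tau_{k+1}}{\tau_k}\,\Pr(S\ge m).
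\]
A convex combination of these bounds for $m=\lfloor c\rfloor$ and $m=\lfloor c\rfloor+1$ gives \eqref{signs}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_poiss}]
Let $\lambda$ be the total mass of the intensity measure. This measure is a Borel image of the Lebesgue measure on $[0,\lambda)$, and it takes every value in $[0,\lambda]$. So we may assume that $\Pi$ is the Poisson process of unit intensity on $[0,\lambda)$.

Divide $[0,\lambda)$ into $n=2^l>\lambda$ equal intervals and let $\zeta\in\Z_+^n$ count the points of $\Pi$ in them. The variable $f(\Pi)$ is integrable, since $|f(\Pi)|\le|f(\emptyset)|+\Pi([0,\lambda))$. Put $f_n(x):=\E(f(\Pi)\mid\zeta=x)$. Given $\zeta$, the points are independent and uniform in their intervals, so $f_n$ is $1$-Lipschitz in the $\ell_1$-metric. By the martingale convergence theorem, $f_n(\zeta)$ tends to $f(\Pi)$ in $L_1$.

Let $\mu_n$ be the product measure on $\{0,1\}^n$ under which each coordinate equals $1$ with probability $\lambda/n$. Its total variation distance from the law of $\zeta$ is at most $\lambda^2/n$. The functions
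\[
g_j^{(n)}:=\min\{1,(s+j-f_n)^+\},\qquad 0\le j\le r,
\]
form a chain on $\{0,1\}^n$, and $\mu_n(g_j^{(n)})$ tends to $\Pr(f(\Pi)+U<s+j)$. For large $n$ we apply \eqref{aim} to this chain and obtain some $\eps^{(n)}$ and $c^{(n)}$.

Along a subsequence, the proportion of positive signs in $\eps^{(n)}$ tends to some $\kappa\in[0,1]$. By the Poisson limit theorem the corresponding functions $F_{\eps^{(n)}}$ converge uniformly to the distribution function of $\ell(\Pi)+U$ with $D=[0,\kappa\lambda)$. The numbers $c^{(n)}$ are bounded along this subsequence, because $0<\Pr(f(\Pi)+U<s)<1$. Any of their limit points $c$ has the required properties.
\end{proof}

\end{document}
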